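# Functional Graphical Models of Growing Degree: Optimal Recovery from Sparse and Noisy Curves

Claude

*Autonomous unpublished manuscript*

**Abstract**

A functional graphical model records which of $p$ Gaussian random functions are conditionally dependent. Qiao, Guo and James proved exact recovery of the graph from $n\gtrsim M^{4+2\beta}(d^2+\theta^{-2})\log p$ subjects, where $d$ is the maximum degree, $\theta$ the weakest edge, $M$ the truncation level and $\beta$ the eigenvalue decay rate. Their theorem requires complete, finite dimensional curves, separated eigenvalues and an irrepresentable condition. We consider smooth infinite dimensional curves, each measured with noise at $T\ge2$ random times, and need neither eigen-gaps nor irrepresentability. A polynomial time algorithm recovers the graph once
$$n\gtrsim(1+M^\beta/T)^2\big\{\theta^{-2}(M\sqrt{\log p}+\log p)+d(M+\log p)\log^{12}(eM/\theta)\big\}.$$
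The degree thus enters additively and linearly. We show that the first term is necessary for every method and every $T$. Our conditions permit degrees up to order $\theta^{-2}$. The algorithm is minimax optimal up to constants until the degree comes within a logarithmic factor of this limit, and up to that factor thereafter. With one measurement per curve the graph is not identifiable.

*Some key words:* Functional data; Graphical models; Growing degree; Minimax lower bound; Sparse design; Forward-backward selection.

## 1 Introduction

A graphical model joins two of $p$ variables by an edge when they remain dependent after conditioning on all the others. For Gaussian vectors the edges are the non-zero entries of the precision matrix. They can be found by nodewise regression (Meinshausen and Bühlmann, 2006), by the graphical lasso (Ravikumar et al., 2011), or by greedy selection, whose sample size is linear rather than quadratic in the degree (Johnson et al., 2012).

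Qiao et al. (2019) studied the *functional graphical model* (FGM), in which every node is a random function. Their Theorem 2 shows that a group graphical lasso, applied to $M$ principal component scores per node, recovers the graph. The curves must be fully observed and finite dimensional, and eigen-gap and irrepresentable conditions must hold. They list sparse noisy sampling and infinite dimensional curves as open directions.

Infinite dimensional curves have since been treated under partial separability (Zapata et al., 2022), by neighbourhood selection (Zhao et al., 2024), and through the correlation operator (Li and Solea, 2018; Waghmare et al., 2025). The method of Waghmare et al. (2025), which is the closest to our setting, accepts covariance estimates from any design. It requires incoherence, and its sample size is at least of order $d^4\log p$. Li et al. (2026) allow certain non-Gaussian curves and obtain minimax rates for estimating interaction operators. Their recovery result assumes bounded degree, known reference covariances and irrepresentability.

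For discretely observed data, Qiao et al. (2020) estimate a separate graph at each time point, and Fang et al. (2024) control false discoveries for densely sampled curves. Cai and Yuan (2011) and Guo et al. (2025) describe the passage from sparse to dense designs in estimating mean and covariance functions. These results do not determine the sample size needed for exact recovery of an FGM.

In this paper we determine that sample size for every sampling frequency, while letting the degree grow. The main difficulty is that an edge can be detected long before it can be estimated. At the optimal sample size, the error in a single $M\times M$ block can be much larger than the signal, and a regression on $d$ neighbours accumulates $d$ such errors. Thresholding an estimated block is therefore wasteful, and a one-step bias correction leaves a remainder that grows with $d$.

Our procedure has three parts.

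1. We construct scores whose cross-products concentrate even when no individual curve can be reconstructed. This uses control variates (Oates et al., 2017), and surrogate covariances in the spirit of Loh and Wainwright (2012).
2. We invert covariance matrices by a linear recursion over independent folds, which removes the bias to all orders. Related devices appear in Agarwal et al. (2017) and Kong and Valiant (2018). The folds grow geometrically, as in Friedlander and Schmidt (2012). Squared norms are then estimated by inner products of independent copies, as in Chen and Qin (2010).
3. We run a forward-backward search (Needell and Tropp, 2009; Zhang, 2011). Its stochastic error shrinks as it approaches the true neighbourhood, so the same data serve in every round.

Section 2 describes the model and the scores, and Section 3 gives the algorithm. Section 4 states a concentration inequality, the recovery theorem and the lower bound. Section 5 discusses limitations. All proofs are in the Supplementary Material that follows the references.

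## 2 Methodology

### 2.1 Functional Graphical Models

Let $g_1,\dots,g_p$, $p\ge2$, be jointly Gaussian mean zero elements of $L^2[0,1]$, and let $V=\{1,\dots,p\}$. The edge set $E$ consists of the pairs $j\ne l$ for which $g_j$ and $g_l$ are dependent given the other curves. We write $\mathcal N_j$ for $j$ together with its neighbours, and $d\ge1$ for an integer bound on the degree.

Let $K_j$ be the covariance operator of $g_j$, and write
$$g_j=\sum_k\lambda_{jk}^{1/2}\xi_{jk}\phi_{jk},\qquad\lambda_{j1}\ge\lambda_{j2}\ge\cdots>0,$$
for its Karhunen-Loève expansion, which may be finite or infinite. Put $\xi_j=(\xi_{jk})_k$. The *correlation operator* $R$ has blocks $R_{jl}=\mathrm{Cov}(\xi_j,\xi_l)$. Throughout, $\|\cdot\|$ is the Euclidean or operator norm, while $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ are the Frobenius (Hilbert-Schmidt) norm and inner product. The $j$th block column of $A$ is $A_{\cdot j}$.

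**Lemma 1** *Suppose that $R$ is bounded and boundedly invertible, and let $H=R^{-1}-I$. For $j\ne l$, we have $(j,l)\in E$ if and only if $H_{jl}\ne0$.*

This characterization is known (Waghmare et al., 2025).

We have $n$ independent subjects and observe
$$h_{ijk}=g_{ij}(t_{ijk})+e_{ijk},\qquad i\le n,\quad j\in V,\quad k\le T.\tag{1}$$
The times are uniform on $[0,1]$ and the errors are $N(0,\sigma^2)$, with $\sigma$ unknown. All times and errors are independent of each other and of the curves.

### 2.2 Corrected Scores

Fix an orthonormal basis $\{\psi_k\}$ and $\beta>1$. Let $\Lambda$ be the operator with kernel $\Lambda(s,t)=\sum_kk^{-\beta}\psi_k(s)\psi_k(t)$. Given an integer $M\ge1$ and a signal level $\theta\in(0,1]$, define
$$\eta=c_1\theta,\qquad L=\log(M/\eta),\qquad v=1+M^\beta/T,\qquad m=\Big\lfloor\frac{\min(T,2M^\beta)+2}{4}\Big\rfloor .$$
The constants $c_0$ and $\kappa$ used below come from the conditions in Section 4. The constants $c_1,C_0,C_1$ depend only on $(\beta,c_0,\kappa)$. For $T\ge2$ we have $1\le m\le M^\beta$, $4m-2\le T$ and $M^\beta/m\le6v$.

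From each curve take two disjoint *halves* of $2m-1$ measurements. Divide each half into a pilot set $I_1$ of size $m-1$ and a correction set $I_2$ of size $m$. The *reference model* is (1) with covariance $\Lambda$ and $\sigma=1$. Let $\widehat g$ be the conditional mean of the curve given the pilot data in that model. This is a kernel ridge fit, equal to zero if $m=1$.

Let $\mathbf f$ be a vector of orthonormal functions with $\sup_t\|\mathbf f(t)\|^2\le B$. We estimate $a=\int g\mathbf f$ by
$$\widetilde a=\int\widehat g\,\mathbf f+\frac1m\sum_{k\in I_2}\{h_k-\widehat g(t_k)\}\mathbf f(t_k).\tag{2}$$
The second term removes the shrinkage in $\widehat g$, so that $\mathbb E(\widetilde a\mid g)=a$.

Let $\Upsilon$ be the covariance matrix of $\widetilde a-a$ given the times, computed in the reference model. It is a known function of the times. We *accept* the half if
$$\|\Upsilon\|\le C_0L^2(m+B)/m^2.\tag{3}$$

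Using a vector $\mathbf f_j$ at node $j$, the two halves give scores $\widetilde a_{ij},\widetilde a'_{ij}$ and acceptance indicators $\chi_{ij},\chi'_{ij}$. For scaling matrices $G_j$ and a fold of subjects, define
$$\widehat\Sigma_{jl}=\frac1{n_{jl}}\sum_i\chi_{ij}\chi'_{il}\,G_j\widetilde a_{ij}(G_l\widetilde a'_{il})^\top,\qquad n_{jl}=\sum_i\chi_{ij}\chi'_{il},\tag{4}$$
with $0/0=0$. Because the halves differ, measurement error does not inflate the diagonal blocks.

### 2.3 Principal Components

Reserve $\lfloor n/3\rfloor$ subjects as fold 0, and let $N=\lceil M\eta^{-1/2}\rceil$. On this fold compute (4) with $\mathbf f_j=(\psi_1,\dots,\psi_N)^\top$, $B=c_0N$ and $G_j=I$. Let $\widehat K_j$ be the symmetric part of $\widehat\Sigma_{jj}$. Retain its eigenpairs $(\widehat\lambda_{jk},\widehat\phi_{jk})$ with $\widehat\lambda_{jk}\ge M^{-\beta}/2$, viewing the eigenvectors as functions. Their number is $M_j$, and empty blocks are allowed.

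For all other subjects use
$$\mathbf f_j=(\widehat\phi_{j1},\dots,\widehat\phi_{jM_j})^\top,\qquad B=C_1M,\qquad G_j=\mathrm{diag}(\widehat\lambda_{jk}^{-1/2}).\tag{5}$$
Put $\gamma=1/(2\kappa)$, $\mu=1-\gamma^2$ and $Q=\lceil\gamma^{-2}L\rceil$. Form two sequences of $Q$ folds, all disjoint, with sizes
$$n_q=\Big\lfloor\frac n6\big\{(1-\mu)\mu^{Q-q}+Q^{-1}\big\}\Big\rfloor,\qquad q=1,\dots,Q.$$
Each sequence uses at most $n/3$ subjects. The first yields matrices $\widehat\Sigma^{(1)},\dots,\widehat\Sigma^{(Q)}$ through (4). Given fold 0, the second yields an independent copy.

## 3 Computation

### 3.1 Statistics for a Working Set

Fix a node $j$ and a working set $\mathcal S\ni j$. For a block column $W$, let $W_{\mathcal S}$ keep the blocks in $\mathcal S$ and set the others to zero. Starting from $W^{(0)}=0$, compute
$$W^{(q)}=\big[W^{(q-1)}-\gamma(\widehat\Sigma^{(q)}W^{(q-1)}-I_{\cdot j})\big]_{\mathcal S},\qquad q=1,\dots,Q-1.\tag{6}$$
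Let $\widehat\Psi$ be the bracketed expression for $q=Q$, without the restriction to $\mathcal S$. The second sequence gives $\widehat\Psi'$ in the same way. For $\mathcal A\subseteq V$, set
$$\widehat u_{\mathcal A}(\mathcal S)=\sum_{l\in\mathcal A}\langle\widehat\Psi_l,\widehat\Psi'_l\rangle.$$
Inside $\mathcal S$ the summands estimate squared norms of precision blocks. Outside $\mathcal S$ they estimate squared norms of scaled residual covariances.

### 3.2 Forward-Backward Algorithm

Let $J=\lceil6\gamma^{-2}\log(900\gamma^{-2})\rceil$.

**Algorithm 1**

1. For each $j\in V$, initialize $\mathcal S=\{j\}$ and $k=4M/(\gamma\theta)^2$, and carry out step 2.
2. While $k\ge1/4$:

   (a) Repeat $J$ times: among the sets $\mathcal A\subseteq V\setminus\mathcal S$ with $|\mathcal A|\le\min(d,4k)$, find one that maximizes $\widehat u_{\mathcal A}(\mathcal S)$, and add it to $\mathcal S$.

   (b) Among the sets $\mathcal A\subseteq\mathcal S\setminus\{j\}$ with $|\mathcal A|\le d$, find one that maximizes $\widehat u_{\mathcal A}(\mathcal S)-\theta^2|\mathcal A|/64$. Replace $\mathcal S$ by $\mathcal A\cup\{j\}$.

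   (c) Halve $k$.
3. Call the final set $\widehat{\mathcal N}_j$, and return $\widehat E=\{(j,l):l\in\widehat{\mathcal N}_j,\ l\ne j\}$.

Both maximizations reduce to sorting, and each node visits $O(L)$ working sets. Once the scores are available, the cost is $O(np^2M^2+p^2dM^3L+pd^2M^3L^2)$. The scores require linear algebra in dimensions $m$ and $N$. We assume that the basis, the kernel $\Lambda$ and their integrals can be evaluated.

## 4 Theoretical Properties

We start with one condition on the individual curves and one on their dependence.

**Condition 1** *For some $c_0\ge1$: (i) $\sigma^2\le c_0$, and $\sum_{k\le D}\psi_k(t)^2\le c_0D$ for all $t$ and $D$; (ii) $K_j\preceq\Lambda$ for all $j$.*

**Condition 2** *For some $\kappa\ge2$, $\kappa^{-1}I\preceq R\preceq\kappa I$ and $\max_j\|H_{\cdot j}\|_F\le\kappa$.*

Condition 1(ii) is a smoothness assumption and implies $\lambda_{jk}\le k^{-\beta}$. The eigenfunctions are unknown and may vary with $j$, and the eigenvalues may be tied or decay faster. Condition 2 involves no $\ell_1$ norm and no incoherence.

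Our first result concerns (4). Define $F_j^0$ by $G_j\int g_j\mathbf f_j=F_j^0\xi_j$.

**Theorem 1** *Suppose that Conditions 1–2 hold, $T\ge2$, $\eta\le1/8$ and $M\le B\le M/\eta$. Let $\mathbf f_j$ and $G_j$ be non-random, with $\|G_j\|^2\le2M^\beta$ and $\|F_j^0\|^2\le2$. There is a constant $C=C(\beta,c_0,\kappa)$ and a non-random $\bar F=\mathrm{diag}(\bar F_j)$, with $\|\bar F_j-F_j^0\|\le C\sqrt\eta$, such that $\Sigma=\bar FR\bar F^\top$ satisfies the following for every fold size $n'$.*

*(i) With probability at least $1-p^2e^{-n'/8}$, all $n_{jl}\ge n'/2$.*

*(ii) Conditionally on any acceptance indicators with this property, for every $A$ with $\|A\|_F\le1$,*
$$\mathbb E\exp\{z\langle A,\widehat\Sigma-\Sigma\rangle\}\le\exp(Cz^2v^2/n'),\qquad|z|\le\frac{n'M}{CL^3v^2B}.\tag{7}$$

The bound does not depend on how many nodes $A$ involves. This is what allows the degree to grow.

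Let $P_j$ project onto the coordinates with $\lambda_{jk}\ge M^{-\beta}$, of which there are at most $M$, and let $P=\mathrm{diag}(P_j)$.

**Condition 3** *(i) $\|P_jH_{jl}P_l\|_F\ge\theta$ for all $(j,l)\in E$; (ii) both $\|(I-P)H\|$ and $\max_j\|(I-P)H_{\cdot j}\|_F$ are at most $\sqrt{c_1\theta}$.*

This plays the role of Conditions 3–4 of Qiao et al. (2019), in that the signal must exceed a multiple of the squared truncation error. Our main result follows.

**Theorem 2** *There are positive constants $c_1,C_0,C_1,C_2$, depending only on $(\beta,c_0,\kappa)$, with the following property. Suppose that Conditions 1–3 hold, $T\ge2$ and $\tau\ge2$. If*
$$n\ge C_2\Big(1+\frac{M^\beta}T\Big)^2\Big\{\frac{M\sqrt{\tau\log p}+\tau\log p}{\theta^2}+d(M+\tau\log p)\log^{12}\frac{eM}\theta\Big\},\tag{8}$$
*then Algorithm 1 returns $\widehat E=E$ with probability at least $1-p^{-\tau}$.*

*For fully observed curves, the same conclusion holds with $T=\infty$, using exact scores and sample covariance operators. In that case Condition 1 can be replaced by $\lambda_{jk}\le k^{-\beta}$.*

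On our scale, the theorem of Qiao et al. (2019) requires at least $n\gtrsim M^{4+2\beta}(d^2+\theta^{-2})\log p$ complete curves per node; see Appendix A.2. Even at $T=2$, the largest power of $M$ in (8) is $M^{1+2\beta}$. The next theorem shows that the first term of (8) cannot be reduced.

**Theorem 3** *Suppose that Condition 1(i) holds and $\sigma>0$. There is $c=c(\beta,\sigma)>0$ such that, for all $p\ge2$, $M,T\ge1$ and $\theta\le1/2$, if*
$$n\le c\,(1+M^\beta/T)^2\,\theta^{-2}(M\sqrt{\log p}+\log p),\tag{9}$$
*then every estimator has $\mathbb P(\widehat E\ne E)\ge1/3$ under some model satisfying Conditions 1–3. This remains true if all $K_j=\Lambda$ and the graph has at most one edge.*

We can eliminate $M$ through a smoothness class. For $r>0$, $\vartheta\le1/2$ and $K=\mathrm{diag}(K_j)$, consider the models of degree at most $d$ that satisfy Conditions 1–2 and
$$\|K^{-r}H\|\le\kappa,\qquad\max_j\|K^{-r}H_{\cdot j}\|_F\le\kappa,\qquad\min_{(j,l)\in E}\|H_{jl}\|_F\ge\vartheta.$$
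Let $n^*$ be the smallest sample size at which some estimator has error probability at most $1/4$ throughout this class.

**Corollary 1** *Let $\sigma>0$, $T\ge2$ and*
$$n_\circ=\vartheta^{-2}\big(1+\vartheta^{-1/r}/T\big)^2\big(\vartheta^{-1/(r\beta)}\sqrt{\log p}+\log p\big).$$
*With constants depending only on $(r,\beta,c_0,\kappa,\sigma)$,*
$$c\,n_\circ\le n^*\le C\big\{1+\min(d\vartheta^2,1)\log^{12}(e/\vartheta)\big\}\,n_\circ.$$

Hence $n^*\asymp n_\circ$ for all $d\lesssim\vartheta^{-2}/\log^{12}(e/\vartheta)$. Up to constants, such graphs are no harder to recover than a single edge. With $s=r\beta$, solving $n=n_\circ$ gives the weakest recoverable signal,
$$\vartheta\asymp\Big(\frac{\log p}n\Big)^{\frac12}+\Big(\frac{\sqrt{\log p}}n\Big)^{\frac s{2s+1}}+\Big(\frac{\log p}{nT^2}\Big)^{\frac s{2s+2\beta}}+\Big(\frac{\sqrt{\log p}}{nT^2}\Big)^{\frac s{2s+2\beta+1}}.$$
The rate for complete curves is reached exactly when $T\gtrsim\vartheta^{-1/r}$. Below that frequency the effective sample size is $nT^2$.

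For comparison, Waghmare et al. (2025) assume incoherence and a similar source condition of order $r\le1$. Their sufficient sample size for complete curves has order $(d+\vartheta^{-1})^{2+2/r}\log p$. The block error bound of Li et al. (2026), for exact coordinates and bounded degree, calls for $n\gtrsim\theta^{-2}(M^2+\log p)$.

## 5 Discussion

We close with three limitations.

First, a logarithmic gap remains when $d$ is within a factor $\log^{12}(eM/\theta)$ of $\theta^{-2}$. We have not optimized this exponent or the dependence on $\kappa$.

Second, our hypotheses and those of earlier papers are not nested. We remove finite dimensionality, eigen-gaps and irrepresentability. In return we treat $\kappa$ as a constant and, for discrete data, assume smoothness relative to a known basis. The times must also be independent across nodes, so a common grid is not covered.

Third, the guarantee is for a new estimator whose tuning uses $(\beta,c_0,\kappa,d,M,\theta)$. Data-driven tuning and numerical performance are not studied here.

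## A Appendix

### A.1 Counterexample for One Measurement

Take the Fourier basis, with $\psi_1=1$ and $\psi_2^2+\psi_3^2=2$, and independent standard normal variables $z_1,\dots,z_5$. Let $g_1=c(z_1+z_3)$ and $g_2=c(z_2+z_3)$, and compare
$$g_3=c\{z_3+(z_4\psi_2+z_5\psi_3)/\sqrt2\}\qquad\text{with}\qquad g_3=c(z_3+z_4).$$
At any single time, both versions equal $cz_3$ plus an independent $N(0,c^2)$ variable. The data therefore have the same law when $T=1$.

In the first model $g_3$ determines $z_3$, so $(1,2)\notin E$. In the second, $\mathrm{Cov}(g_1,g_2\mid g_3)=c^2/2$. Both satisfy Conditions 1–3 for small $c,\theta$ and large $\kappa,M$. Thus $T\ge2$ is necessary.

### A.2 Remarks on the Conditions

*Condition 1.* With the cosine basis and $\beta=2$, part (ii) holds after rescaling whenever the reproducing kernel Hilbert spaces of the curves embed in the Sobolev space $H^1[0,1]$ with uniformly bounded norm. Brownian motion and the Ornstein-Uhlenbeck process are examples.

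*Condition 2.* Together with Condition 3(i), it bounds every degree by $\kappa^2/\theta^2$. This order is attained by a star whose leading scores have a precision matrix with unit diagonal and edge entries $1/(2\sqrt d)$.

*Signal scales.* Inequality (22) of Qiao et al. (2019), with $M\asymp n^\alpha$, requires $n\gtrsim M^{4+2\beta}(d^2+\kappa_{\Gamma^*}^2\Theta_{\min}^{*-2})\log p$. Their $\Theta^*_{\min}$ refers to unstandardized scores, and is at most of order $M^\beta$ times the standardized signal $\theta$. Also $\kappa_{\Gamma^*}\ge\lambda_{jM}^{-2}\asymp M^{2\beta}$, since $(A^{-1})_{ii}\ge1/A_{ii}$ for positive definite $A$. Hence $\kappa_{\Gamma^*}^2\Theta_{\min}^{*-2}\gtrsim\theta^{-2}$.

## References

Agarwal, N., Bullins, B. and Hazan, E. (2017). Second-order stochastic optimization for machine learning in linear time, *Journal of Machine Learning Research* **18**.

Bach, F. (2017). On the equivalence between kernel quadrature rules and random feature expansions, *Journal of Machine Learning Research* **18**.

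Cai, T. and Yuan, M. (2011). Optimal estimation of the mean function based on discretely sampled functional data: Phase transition, *The Annals of Statistics* **39**.

Chen, S. X. and Qin, Y.-L. (2010). A two-sample test for high-dimensional data with applications to gene-set testing, *The Annals of Statistics* **38**.

Davis, C. and Kahan, W. (1970). The rotation of eigenvectors by a perturbation. III, *SIAM Journal on Numerical Analysis* **7**.

Fang, Q., Jiang, Q. and Qiao, X. (2024). Large-scale multiple testing of cross-covariance functions with applications to functional network models, arXiv:2407.19399.

Friedlander, M. and Schmidt, M. (2012). Hybrid deterministic-stochastic methods for data fitting, *SIAM Journal on Scientific Computing* **34**.

Guo, S., Li, D., Qiao, X. and Wang, Y. (2025). From sparse to dense functional data in high dimensions: Revisiting phase transitions from a non-asymptotic perspective, *Journal of Machine Learning Research* **26**.

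Ingster, Y. and Suslina, I. (2003). *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer.

Janson, S. (1997). *Gaussian Hilbert Spaces*, Cambridge University Press.

Johnson, C., Jalali, A. and Ravikumar, P. (2012). High-dimensional sparse inverse covariance estimation using greedy methods, *Proceedings of AISTATS*.

Koltchinskii, V. and Lounici, K. (2017). Concentration inequalities and moment bounds for sample covariance operators, *Bernoulli* **23**.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime, *Advances in Neural Information Processing Systems* **31**.

Li, B. and Solea, E. (2018). A nonparametric graphical model for functional data with application to brain networks based on fMRI, *Journal of the American Statistical Association* **113**.

Li, G., Yan, Y. and Zhang, R. (2026). Functional exponential-family graphical models: Estimation, structure recovery, and minimax optimality, arXiv:2612.31809.

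Loh, P.-L. and Wainwright, M. (2012). High-dimensional regression with noisy and missing data: Provable guarantees with nonconvexity, *The Annals of Statistics* **40**.

Meinshausen, N. and Bühlmann, P. (2006). High-dimensional graphs and variable selection with the lasso, *The Annals of Statistics* **34**.

Needell, D. and Tropp, J. (2009). CoSaMP: Iterative signal recovery from incomplete and inaccurate samples, *Applied and Computational Harmonic Analysis* **26**.

Oates, C., Girolami, M. and Chopin, N. (2017). Control functionals for Monte Carlo integration, *Journal of the Royal Statistical Society: Series B* **79**.

Qiao, X., Guo, S. and James, G. (2019). Functional graphical models, *Journal of the American Statistical Association* **114**.

Qiao, X., Qian, C., James, G. and Guo, S. (2020). Doubly functional graphical models in high dimensions, *Biometrika* **107**.

Ramdas, A., Isenberg, D., Singh, A. and Wasserman, L. (2016). Minimax lower bounds for linear independence testing, arXiv:1601.06259.

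Ravikumar, P., Wainwright, M., Raskutti, G. and Yu, B. (2011). High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence, *Electronic Journal of Statistics* **5**.

Tropp, J. (2012). User-friendly tail bounds for sums of random matrices, *Foundations of Computational Mathematics* **12**.

Vershynin, R. (2018). *High-Dimensional Probability*, Cambridge University Press.

Waghmare, K., Masak, T. and Panaretos, V. (2025). The functional graphical lasso, arXiv:2306.02347.

Wainwright, M. (2009). Information-theoretic limits on sparsity recovery in the high-dimensional and noisy setting, *IEEE Transactions on Information Theory* **55**.

Zapata, J., Oh, S.-Y. and Petersen, A. (2022). Partial separability and functional graphical models for multivariate Gaussian processes, *Biometrika* **109**.

Zhang, T. (2011). Adaptive forward-backward greedy algorithm for learning sparse representations, *IEEE Transactions on Information Theory* **57**.

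Zhao, B., Zhai, P., Wang, Y. S. and Kolar, M. (2024). High-dimensional functional graphical model structure learning via neighborhood selection approach, *Electronic Journal of Statistics* **18**.

# Supplementary Material

## B Proofs

Except in Sections B.3 and B.4, $C$ denotes a constant that depends only on $(\beta,c_0,\kappa)$, and **not** on $c_1$. We choose $c_1$ last. Making it small makes $\eta$ small and $L\ge\log(1/c_1)$ large. Put $\omega=\tau\log p\ge1$ and $\rho=M^{-\beta}$, and write $\|Y\|_q=(\mathbb E|Y|^q)^{1/q}$.

Summing Condition 1(i) over dyadic blocks gives
$$\Lambda(t,t)\le C,\qquad\sum_{k>D}k^{-\beta}\psi_k(t)^2\le CD^{1-\beta}.\tag{B.1}$$
In particular, the basis expansion of $g_j(t)$ converges in mean square at every $t$. We work with this version of the curves.

We use two standard net bounds (Vershynin, 2018, Chapter 4). The norm of a vector in $\mathbb R^D$ is at most twice its largest inner product with $5^D$ fixed unit vectors. The operator norm of a $D\times D$ matrix is at most twice its largest inner product with $81^D$ fixed rank one matrices of unit norm.

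### B.1 Proof of Theorem 1

By Lemma 2, a half is rejected with probability at most $\eta\rho\le1/8$. Hoeffding's inequality and a union bound give (i). We prove (ii) in three steps, writing $b=L^2v^2B/M$. Note that $L^2v(1+B/m)\le Cb$.

*Step 1: one half of one curve.* Let $y_j=G_j\widetilde a_j$. Given the times, $y_j$ equals $F_j\xi_j$ plus an independent linear function of the errors. Let $\mathcal C_j$ be its conditional covariance, so that $F_jF_j^\top\preceq\mathcal C_j$. With $\delta=g_j-\widehat g_j$,
$$\widetilde a_j-a_j=\frac1m\sum_{k\in I_2}\{\delta(t_k)+e_k\}\mathbf f_j(t_k)-\int\delta\,\mathbf f_j.\tag{B.2}$$

By Condition 1, the covariance of any linear function of the curve and errors is at most $c_0$ times its value in the reference model. Hence, given the pilot times, $\mathrm{Var}\{\delta(t)\}\le c_0\Lambda(t,t)\le C$. On acceptance we also have
$$\|\mathcal C_j\|\le4+4c_0M^\beta\|\Upsilon\|\le Cb.$$
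Given the curve and the pilot data, (B.2) is an average of $m$ independent centred terms. Its unconditional second moment matrix is thus at most $(C/m)I$, which gives $\mathbb E\mathcal C_j\preceq CvI$.

Let $w(t)$ be the coefficient of $\xi_j$ in $\delta(t)$, so $\|w(t)\|\le C$. Then
$$F_j-F_j^0=G_j\Big\{\frac1m\sum_{k\in I_2}\mathbf f_j(t_k)w(t_k)^\top-\int\mathbf f_jw^\top\Big\}.$$
Fix $A$ and condition on the pilot times. Then $\langle A,F_j-F_j^0\rangle$ is the centred average of the independent variables $\mathbf f_j(t_k)^\top G_j^\top Aw(t_k)$. Their second moments are at most $CM^\beta\|A\|_F^2$, and they are bounded by $C(M^\beta B)^{1/2}\|A\|_F$. Bernstein's inequality gives, for $q\ge2$,
$$\|\langle A,F_j-F_j^0\rangle\|_2\le C\sqrt v\,\|A\|_F,\qquad\|\langle A,F_j-F_j^0\rangle\|_q\le Cq\sqrt b\,\|A\|_F.\tag{B.3}$$

Define $\bar F_j=\mathbb E(F_j\mid\text{acceptance})$. Since $\mathbb EF_j=F_j^0$, Cauchy-Schwarz on the rejection event gives $\|\bar F_j-F_j^0\|_F\le C\sqrt{v\eta\rho}\le C\sqrt\eta$. Conditioning on acceptance at most doubles non-negative expectations. Under this conditional law, therefore, $\mathbb E\mathcal C_j\preceq CvI$ still holds, and so does (B.3) with $\bar F_j$ in place of $F_j^0$.

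*Step 2: one subject.* Condition on the acceptance of all halves. Their time vectors remain independent. Stack the scores into $y,y'$ and put $F=\mathrm{diag}(F_j)$. Given the times, the covariance $\mathcal C$ of $y$ satisfies $\mathcal C\preceq\kappa\,\mathrm{diag}(\mathcal C_j)$. The same holds for the covariance $\mathcal C'$ of $y'$, which is independent of $\mathcal C$.

The halves have independent errors, so $\mathbb E(yy'^\top\mid\text{times})=FRF'^\top$. For $\|A\|_F\le1$, decompose $Y=y^\top Ay'-\langle A,\Sigma\rangle$ as
$$Y=\{y^\top Ay'-\langle A,FRF'^\top\rangle\}+\langle AF'R,F-\bar F\rangle+\langle A^\top\bar FR,F'-\bar F\rangle.$$

Given the times, the first term is a centred Gaussian quadratic form with variance at most $2\,\mathrm{tr}(A^\top\mathcal CA\mathcal C')$. This variance has mean at most $Cv^2$ and never exceeds $Cb^2$. A Gaussian polynomial of degree two satisfies $\|\cdot\|_q\le(q-1)\|\cdot\|_2$ (Janson, 1997, Theorem 5.10). So the first term has $L^2$ norm at most $Cv$ and $L^q$ norm at most $Cqb$.

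Given $F'$, the second term is a sum of independent centred variables, one for each node. By (B.3) and Bernstein's inequality for sub-exponential sums, its conditional $L^2$ and $L^q$ norms are at most $C\sqrt v\,\|AF'\|_F$ and $Cq\sqrt b\,\|AF'\|_F$. Moreover $\mathbb E\|AF'\|_F^2\le Cv$ and $\|AF'\|_F^2\le Cb$. The third term is treated in the same way, using $\|\bar F\|\le C$. Altogether,
$$\mathbb EY=0,\qquad\|Y\|_2\le Cv,\qquad\|Y\|_q\le Cqb.$$

*Step 3: averaging.* Since $\log(b/v)\le CL$, Markov's inequality gives $\mathbb P(|Y|>CbL)\le(v/b)^4$ for a suitable $C$. Splitting at this level and using Cauchy-Schwarz, we get for integers $q\ge2$
$$\mathbb E|Y|^q\le Cv^2(CbL)^{q-2}+(Cqb)^q(v/b)^2\le C\,q!\,v^2(CbL)^{q-2}.$$
Thus $\mathbb Ee^{zY}\le\exp(Cz^2v^2)$ for $|z|\le1/(CbL)$.

Finally,
$$\langle A,\widehat\Sigma-\Sigma\rangle=\sum_i\{y_i^\top A_iy_i'-\langle A_i,\Sigma\rangle\},\qquad(A_i)_{jl}=\chi_{ij}\chi'_{il}A_{jl}/n_{jl}.$$
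Given the indicators, the summands are independent and $\|A_i\|_F\le2/n'$. Rejected halves have zero coefficients, so we may replace them by accepted copies. Multiplying the moment generating functions proves (7). ∎

### B.2 Proof of Theorem 2

Once $c_1$ is fixed, we choose $C_2$ so that (8) implies
$$n\ge v^2\{\eta^{-2}(M\sqrt\omega+\omega)+d(M+\omega)L^{12}\}.\tag{B.4}$$
By (7), with conditional probability at least $1-2e^{-x}$,
$$|\langle A,\widehat\Sigma-\Sigma\rangle|\le C\big\{v\sqrt{x/n'}+L^3v^2(B/M)\,x/n'\big\}.\tag{B.5}$$

*Step 1.* Let $K_j^N$ be the covariance matrix of the first $N$ basis coefficients of $g_j$. Apply Theorem 1 to fold 0 with $G_j=(K_j^N+\rho I)^{-1/2}$. This choice is used only in the analysis and does not affect acceptance.

Use (B.5) on a net, with $x=C(N+\omega)\le C\eta^{-1/2}(M+\omega)$ and $B/M\le C\eta^{-1/2}$. By (B.4),
$$n\ge v^2(M+\omega)\max(\eta^{-2},L^{12})\ge v^2(M+\omega)\eta^{-3/2}L^3,$$
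so the right side of (B.5) is at most $C\sqrt\eta$. Also $\|\Sigma_{jj}-G_jK_j^NG_j\|\le C\sqrt\eta$. Hence, with probability at least $1-e^{-\omega}/2$,
$$\pm(\widehat K_j-K_j^N)\preceq\epsilon(K_j^N+\rho I)\quad\text{for all }j,\qquad\text{where }\epsilon=C\sqrt\eta\ge\sqrt\eta.\tag{B.6}$$

*Step 2.* Fix any realization of fold 0 satisfying (B.6). By Lemma 3, the choices (5) meet the hypotheses of Theorem 1. From now on $\bar F$ and $\Sigma$ refer to these choices, and $\Theta=\Sigma^{-1}$. Lemma 4 shows that $\Theta$ separates edges from non-edges.

*Step 3.* The event of Lemma 5 has conditional probability at least $1-e^{-\omega}/2$. On it, Lemma 6 gives $\widehat E=E$. This proves the first assertion.

*Complete curves.* Take $\widetilde a=\widetilde a'=a$ and accept every curve. Then $F=F'=\bar F=F^0$ and $\mathcal C_j\preceq2I$. Steps 2 and 3 of Section B.1 give (7) with $v=1$ and with $B/M$ replaced by 1.

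On fold 0, let $\widehat K_j$ be the uncentred sample covariance operator. We use Theorem 9 of Koltchinskii and Lounici (2017) in the following form. For a centred Gaussian element whose covariance has norm at most 1 and trace at most $D$, the sample covariance has operator norm error at most $C\{\sqrt{(D+x)/n'}+(D+x)/n'\}$ with probability at least $1-e^{-x}$, for $x\ge1$.

Apply this to $(K_j+\rho I)^{-1/2}g_j$, for which $D\le CM$. It gives (B.6) with $K_j$ in place of $K_j^N$. Parts (i) and (iii) of Lemma 3 then hold with $\iota=I$ in their proofs, and part (ii) is not needed. The rest is unchanged. ∎

### B.3 Proof of Theorem 3

We use the second moment method with random signs (Ingster and Suslina, 2003). See Ramdas et al. (2016) for its use in testing independence of Gaussian vectors.

*The models.* Let all $K_j=\Lambda$. Under $\mathbb P_0$ the curves are independent. Put $q=\lceil M/2\rceil$ and $\mathcal I=\{M-q+1,\dots,M\}$. For an alternative, choose one of $\lfloor p/2\rfloor$ fixed disjoint pairs $(j,l)$ uniformly. Give their standardized scores in $\mathcal I$ the cross-covariance $A=(\theta/q)\varepsilon$, where $\varepsilon$ is a $q\times q$ matrix of independent signs. All other correlations are zero.

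Then $\|A\|_F=\theta$, and the spectrum of $R$ lies in $[1/2,3/2]$. Since $H=-R^{-1}(R-I)$, both $\|H\|$ and $\max_j\|H_{\cdot j}\|_F$ are at most $2\theta$. The operator $H$ is supported on the coordinates in $\mathcal I$, and $H_{jl}=-A(I-A^\top A)^{-1}$ has Frobenius norm at least $\theta$. So Conditions 1–3 hold.

*One subject.* Given the times, let $\mathcal C_j\succeq\sigma^2I$ be the covariance of the measurements at node $j$. Let $\Phi_j$ be the $T\times q$ matrix with entries $k^{-\beta/2}\psi_k(t)$, where $k\in\mathcal I$ and $t$ runs over the times. Put $B_j=\mathcal C_j^{-1/2}\Phi_j$. Then $\|B_j\|\le1$ and
$$\mathbb EB_j^\top B_j\preceq\nu I,\qquad\nu=\min\{1,\ 2^\beta T/(\sigma^2M^\beta)\}\le C/v.$$
The whitened measurements have cross-covariance $\widetilde A=B_jAB_l^\top$. By independence of the times, $\mathbb E\|\widetilde A\|_F^2\le\nu^2\|A\|_F^2$ for every matrix $A$.

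Consider two alternatives $A,A'$ on the same pair. Gaussian integration shows that the product of their likelihood ratios has conditional null expectation $\det(I-\widetilde A^\top\widetilde A')^{-1}$. Let $X=\langle\widetilde A,\widetilde A'\rangle$ and $Y=\|\widetilde A^\top\widetilde A'\|_F^2$, so that $|X|\le1/4$ and $Y\le1/16$. Expanding the logarithm of the determinant gives
$$\det(I-\widetilde A^\top\widetilde A')^{-1}\le e^{X+Y}\le1+X+2(X^2+Y).$$
For $n$ subjects the null expectation is therefore at most $e^Z$, where $Z=n\,\mathbb E_t\{X+2(X^2+Y)\}$ and $\mathbb E_t$ averages over the times.

*Averaging over signs.* Let $\alpha=n\nu^2\theta^2$. By (9), $\alpha\le c'(q\sqrt{\log p}+\log p)$, where $c'$ can be made arbitrarily small.

Suppose first that $\log p\ge q^2$. Both $X^2$ and $Y$ are at most $\theta^2\|\widetilde A\|_F^2$, so $Z\le2\alpha\le4c'\log p$.

Otherwise $\alpha\le2c'q\sqrt{\log p}\le2c'q^2$. Fix $A$, and regard $Z=h^\top\varepsilon'+\varepsilon'^\top\mathcal Q\varepsilon'$ as a function of the vectorized signs of $A'$. Here $\mathcal Q\succeq0$ and
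$$\|h\|\le\alpha/q,\qquad\|\mathcal Q\|\le4\theta^2\alpha/q^2\le1/8,\qquad\mathrm{tr}\,\mathcal Q\le2\theta^2(1+q)\alpha/q^2\le\alpha/q.$$
For the trace, note that as $A'$ runs over the $q^2$ matrix units, the values of $X^2$ sum to at most $\|\widetilde A\|_F^2$, and those of $Y$ to at most $q\|\widetilde A\|_F^2$.

We have $\mathbb Ee^{2h^\top\varepsilon'}\le e^{2\|h\|^2}$. Linearizing with a Gaussian vector gives $\mathbb Ee^{2\varepsilon'^\top\mathcal Q\varepsilon'}\le\det(I-4\mathcal Q)^{-1/2}\le e^{4\,\mathrm{tr}\,\mathcal Q}$. By Cauchy-Schwarz,
$$\mathbb Ee^Z\le\exp(\alpha^2/q^2+2\alpha/q).$$

In both cases $\mathbb Ee^Z\le p^{1/18}$ for small $c'$. Likelihood ratios of different pairs are independent under $\mathbb P_0$. The mixture of alternatives thus has
$$\chi^2\le\frac{p^{1/18}-1}{\lfloor p/2\rfloor}\le\frac{p-1}{18\lfloor p/2\rfloor}\le\frac19.$$
Its total variation distance from $\mathbb P_0$ is at most $1/6$. Any estimator therefore errs with probability at least $5/12$ under one of the models. ∎

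### B.4 Proof of Corollary 1

For the upper bound, take $\theta=\vartheta/2$ and $M=\lceil\{4\kappa/(c_1\vartheta)\}^{1/(r\beta)}\rceil$. Both quantities in Condition 3(ii) are at most $\kappa M^{-r\beta}\le c_1\vartheta/4\le\sqrt{c_1\theta}$. On an edge, $\|P_jH_{jl}P_l\|_F\ge\vartheta-c_1\vartheta/2\ge\theta$. Every degree is at most $\kappa^2/\vartheta^2$. Apply Theorem 2 with $\tau=2$ and degree bound $\min(d,\lfloor\kappa^2/\vartheta^2\rfloor)$.

For the lower bound, use the models of Section B.3 with $\theta=\vartheta$ and $M=\lfloor\vartheta^{-1/(r\beta)}\rfloor$. Both norms involving $K^{-r}H$ are at most $2\vartheta M^{r\beta}\le\kappa$, so these models belong to the class. ∎

### B.5 Proof of Lemma 1

By block inversion, the conditional covariance of $(\xi_j,\xi_l)$ given the other scores is the inverse of the $\{j,l\}$ principal block of $R^{-1}$. It is block diagonal exactly when $H_{jl}=0$. For Gaussian variables this is equivalent to conditional independence. ∎

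### B.6 Lemma 2 and its Proof

**Lemma 2** *Under Condition 1(i), there is $C_0=C_0(\beta,c_0)$ such that (3) fails with probability at most $\eta\rho$, whenever $B\le M/\eta$ and $\eta\le1/8$.*

**Proof.** The argument is of a kind familiar from kernel quadrature (Bach, 2017). Let $S$ be a sum of independent positive semidefinite $D\times D$ matrices of norm at most $b_0$. Apply the matrix Bernstein inequality (Tropp, 2012, Theorem 1.4) after conjugating by $(\mathbb ES+10b_0xI)^{-1/2}$. This gives
$$\pm(S-\mathbb ES)\preceq\tfrac12\mathbb ES+5b_0xI\tag{B.7}$$
with probability at least $1-2De^{-x}$.

Let $\varphi(t)=(k^{-\beta/2}\psi_k(t))_{k\ge1}$ and $S_i=\sum_{k\in I_i}\varphi(t_k)\varphi(t_k)^\top$ for $i=1,2$. Identify $\Lambda$ with $\int\varphi\varphi^\top$. Apply (B.7) to $\sum_{I_2}\mathbf f(t_k)\mathbf f(t_k)^\top$, whose dimension is at most $B$. Apply it also to $S_1$ and $S_2$ truncated to their first $\lceil m^{1/(\beta-1)}\rceil$ coordinates.

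All three dimensions have logarithm at most $CL$, so $x=CL$ makes the total failure probability at most $\eta\rho$. By (B.1), the discarded part of $\varphi(t)$ has squared norm at most $C/m$. Passing between truncated and full quadratic forms therefore costs only a factor 2 and an additive $CI$. We obtain
$$m\Lambda+S_2\preceq CL(I+S_1),\qquad\Big\|\sum_{I_2}\mathbf f(t_k)\mathbf f(t_k)^\top\Big\|\le C(m+BL).$$

In the reference model, $\delta$ has conditional covariance kernel $\varphi(s)^\top(I+S_1)^{-1}\varphi(t)$. For a unit vector $u$ and $f=u^\top\mathbf f$, equation (B.2) gives
$$u^\top\Upsilon u=\Big\|(I+S_1)^{-1/2}\Big\{\frac1m\sum_{I_2}f(t_k)\varphi(t_k)-\int f\varphi\Big\}\Big\|^2+\frac1{m^2}\sum_{I_2}f(t_k)^2.$$
This is at most $CLm^{-2}\sum_{I_2}f(t_k)^2+CL/m\le CL^2(m+B)/m^2$. ∎

### B.7 Lemma 3 and its Proof

**Lemma 3** *Suppose that Condition 1 and (B.6) hold, and that $c_1$ is small. For the choices (5), let $\Pi_j^0$ project onto the range of $F_j^{0\top}$. Then*

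*(i) $M_j\le4M$ and $\|F_j^0F_j^{0\top}-I\|\le C\epsilon$;*

*(ii) $\sup_t\|\mathbf f_j(t)\|^2\le C_1M$;*

*(iii) $\|(I-\Pi_j^0)P_j\|\le C\epsilon$.*

**Proof.** We drop the index $j$.

(i) On the retained eigenspace, (B.6) bounds the quadratic form of $K^N$ below by $\rho/4$. The min-max principle gives $M_j^{-\beta}\ge\rho/4$, so $M_j\le4M$. Restricting (B.6) to this space and conjugating by $G$ gives $\pm(I-F^0F^{0\top})\preceq\epsilon(F^0F^{0\top}+2I)$, which proves the second claim.

(ii) Let $\widehat P$ project onto the retained eigenspace, and put $\widehat Y=\widehat K(\widehat K+\rho I)^{-1}$. Since $\widehat K\succeq-\epsilon\rho I$, we have $\widehat P\preceq3(\widehat Y+2\epsilon I)$.

Let $\Lambda^N=\mathrm{diag}(k^{-\beta})_{k\le N}$. From $\widehat K+\rho I\preceq(1+\epsilon)(\Lambda^N+\rho I)$ we get $\widehat Y\preceq\Lambda^N(\Lambda^N+\rho I)^{-1}+\epsilon I$. By (B.1) and $\epsilon N\le CM$,
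$$\|\mathbf f(t)\|^2\le3\sum_k\min\{1,(M/k)^\beta\}\psi_k(t)^2+9\epsilon c_0N\le C_1M.$$

(iii) We adapt the argument of Davis and Kahan (1970). Identify the score space with the closed range of $K$, and let $\iota:\mathbb R^N\to L^2[0,1]$ map coefficients to functions. Define
$$X=K^{1/2}\iota(\widehat K+\rho I)^{-1/2},\qquad Y=K(K+\rho I)^{-1},\qquad\widetilde K=K^{1/2}\iota\iota^\top K^{1/2}.$$
By (B.6),
$$\|X\|^2\le2,\qquad\|X^\top X-\widehat Y\|\le2\epsilon,\qquad\|XX^\top-\widetilde K(\widetilde K+\rho I)^{-1}\|\le2\epsilon.$$
Condition 1 gives $\|K-\widetilde K\|\le N^{-\beta}\le\epsilon\rho$. The resolvent identity then yields $\|XX^\top-Y\|\le3\epsilon$, and hence $\|X^\top Y-\widehat YX^\top\|\le C\epsilon$.

Set $Z=(I-\widehat P)X^\top P$. On the range of $P$ we have $Y\succeq I/2$, whereas $\|\widehat Y(I-\widehat P)\|\le1/3$. Therefore $\|Z\|/6\le\|ZY-\widehat YZ\|\le C\epsilon$.

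The range of $X\widehat P$ is that of $\Pi^0$, so $(I-\Pi^0)XX^\top P=(I-\Pi^0)XZ$. It follows that
$$\tfrac12\|(I-\Pi^0)P\|\le\|(I-\Pi^0)YP\|\le\|X\|\,\|Z\|+3\epsilon\le C\epsilon.\qquad∎$$

### B.8 Lemma 4 and its Proof

**Lemma 4** *Under Conditions 1–3 and (B.6), for small $c_1$, we have $\gamma I\preceq\Sigma\preceq\gamma^{-1}I$. Moreover, for every $j$,*
$$\|\Theta_{lj}\|_F\ge\theta/2\quad(l\in\mathcal N_j\setminus\{j\}),\qquad\sum_{l\notin\mathcal N_j}\|\Theta_{lj}\|_F^2\le C\eta^2.$$

**Proof.** Write $\bar F_j=D_j^{1/2}U_j^\top$, where $D_j=\bar F_j\bar F_j^\top$ and $U_j$ is an isometry. Let $D$ and $U$ be the corresponding block diagonal operators, and put $\Pi^\perp=I-UU^\top$. Theorem 1 and Lemma 3(i) give $\|D-I\|\le C\sqrt\eta$, which proves the spectral bound.

Since $\Pi^\perp\bar F^\top=0$, we have $\|\Pi_j^\perp F_j^{0\top}\|\le C\sqrt\eta$, and so $\|\Pi_j^\perp\Pi_j^0\|\le C\sqrt\eta$. Lemma 3(iii) and Conditions 2 and 3(ii) now give
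$$\|\Pi^\perp P\|+\|\Pi^\perp H\|+\max_j\|\Pi^\perp H_{\cdot j}\|_F\le C\sqrt\eta.\tag{B.8}$$

As in Qiao et al. (2019, Lemma 5) and Li et al. (2026, Proposition 4.1), block inversion makes the truncation bias quadratic. Let $\Omega_\perp$ be the compression of $R^{-1}$ to the range of $\Pi^\perp$. Then $\|\Omega_\perp^{-1}\|\le\kappa$ and
$$D^{1/2}\Theta D^{1/2}=(U^\top RU)^{-1}=I+U^\top HU-U^\top H\Pi^\perp\Omega_\perp^{-1}\Pi^\perp HU.$$
By (B.8), each block column of the last term has Frobenius norm at most $C\eta$. Since $H_{lj}=0$ for $l\notin\mathcal N_j$, this proves the bound on non-edges.

On an edge,
$$\theta\le\|P_lH_{lj}P_j\|_F\le\|U_l^\top H_{lj}U_j\|_F+\|P_l\Pi_l^\perp\|\,\|\Pi_l^\perp H_{lj}\|_F+\|H_{lj}\Pi_j^\perp\|_F\,\|\Pi_j^\perp P_j\|.$$
The last two terms are at most $C\eta$. Hence $\|\Theta_{lj}\|_F\ge(\theta-C\eta)/(1+C\sqrt\eta)\ge\theta/2$. ∎

### B.9 Lemma 5 and its Proof

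For $\mathcal S\ni j$, let $W(\mathcal S)$ be the $j$th block column of $(\Sigma_{\mathcal S\mathcal S})^{-1}$, padded with zeros. Define
$$\Gamma(\mathcal S)=\Sigma W(\mathcal S)-I_{\cdot j},\qquad\Psi(\mathcal S)=W(\mathcal S)-\gamma\Gamma(\mathcal S).$$
Since $\Gamma$ vanishes on $\mathcal S$, the column $\Psi$ equals $W$ on $\mathcal S$ and $-\gamma\Gamma$ elsewhere.

**Lemma 5** *Assume Conditions 1–3 and (B.4), with $c_1$ small, and fix fold 0 satisfying (B.6). With probability at least $1-e^{-\omega}/2$,*
$$\big|\widehat u_{\mathcal A}(\mathcal S)-\|\Psi_{\mathcal A}(\mathcal S)\|_F^2\big|\le\tfrac12\|\Psi_{\mathcal A}(\mathcal S)\|_F^2+C\eta^2\big(|\mathcal A|+|\mathcal S\triangle\mathcal N_j|\big)\tag{B.9}$$
*for all $j$, all $\mathcal S\ni j$ with $|\mathcal S|\le(J+2)d$, and all $\mathcal A$ with $|\mathcal A|\le d$.*

**Proof.** The fold sizes satisfy $n_q\ge n/(CL)$ and $n_q\ge n\mu^{Q-q}/C$. By (B.4), the count condition of Theorem 1(i) holds in all $2Q$ folds, except with probability $e^{-\omega}/6$. We condition on such indicators. The folds remain independent. Write $Z^{(q)}=\widehat\Sigma^{(q)}-\Sigma$.

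*Step 1: stability.* Apply (B.5) with $B/M=C_1$ and $x=CLd(M+\omega)$. This value of $x$ pays for the union over folds, sets $\mathcal S$ and net points. Except with probability $e^{-\omega}/6$,
$$\|Z^{(q)}_{\mathcal S\mathcal S}\|\le CL^{-5}\le\gamma/2$$
for all folds and all $|\mathcal S|\le(J+2)d$. On this event the linear part of (6) has norm at most $1-\gamma^2/2$. Every iterate thus satisfies $\|W^{(q)}\|\le2/\gamma$.

*Step 2: linear functionals.* Fix $j$ and $\mathcal S$. From (6),
$$W^{(q)}-W=\big[(I-\gamma\Sigma)(W^{(q-1)}-W)-\gamma Z^{(q)}W^{(q-1)}\big]_{\mathcal S}.$$
The same expression at $q=Q$, without the restriction, equals $\widehat\Psi-\Psi$. Note that $\|I-\gamma\Sigma\|\le\mu$. On the event of Step 1, iteration gives $\widehat\Psi=\Psi+\Delta+\Xi$, where
$$\Xi=-\gamma\sum_{q=1}^QB_qZ^{(q)}W^{(q-1)}\,1\{\|W^{(q-1)}\|\le2/\gamma\}.$$
Here $B_q$ and $\Delta$ are non-random, $\|B_q\|\le\mu^{Q-q}$, and
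$$\|\Delta\|_F\le\mu^Q\|W\|_F\le(\eta/M)\cdot2\sqrt M/\gamma\le C\eta.$$

Let $\|A\|_F\le1$. The $q$th term of $\langle A,\Xi\rangle$ is the inner product of $Z^{(q)}$ with a matrix that is determined by the earlier folds and has Frobenius norm at most $2\mu^{Q-q}$. Applying (7) successively, starting from the last fold, gives
$$\mathbb Ee^{z\langle A,\Xi\rangle}\le\exp\Big(Cz^2v^2\sum_q\frac{\mu^{2(Q-q)}}{n_q}\Big)\le\exp(Cz^2v^2/n),\qquad|z|\le\frac n{CL^3v^2}.$$
By (B.4), $n/(v^2L^6)\ge L^6d(M+\omega)$. Consequently
$$\mathbb P\big(|\langle A,\Xi\rangle|>Cv\sqrt{x/n}\big)\le2e^{-x},\qquad0<x\le L^6d(M+\omega).\tag{B.10}$$
The same holds for the independent term $\Xi'$ from the second sequence.

*Step 3: inner products.* The case $\mathcal A=\emptyset$ is trivial. Otherwise let $w=|\mathcal A|+|\mathcal S\triangle\mathcal N_j|$, so that $1\le w\le Cd$.

The column $\Xi_{\mathcal A}$ has at most $16wM^2$ entries in its retained blocks. Divide them into at most $1+16M^2/(M+\omega)$ groups, each of size at most $\lceil w(M+\omega)\rceil$. Apply (B.10) to a net in each group with $x=Cw(M+\omega)$, which is admissible when $L$ is large. Summing over the groups gives
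$$\|\Xi_{\mathcal A}\|_F^2\le Cv^2w(M^2+\omega)/n.$$
Next condition on $\Xi$ and apply (B.10) to $\Xi'$ with $x=Cw\omega$. By (B.4),
$$|\langle\Xi_{\mathcal A},\Xi'_{\mathcal A}\rangle|\le Cv^2w(M\sqrt\omega+\omega)/n\le C\eta^2w.$$
In the non-random direction $(\Psi+\Delta)_{\mathcal A}$, inequality (B.10) gives
$$|\langle(\Psi+\Delta)_{\mathcal A},\Xi+\Xi'\rangle|\le C\eta\sqrt w\,\|(\Psi+\Delta)_{\mathcal A}\|_F.$$
With large enough constants, these three bounds fail with total probability at most $e^{-10w\omega}$. Expanding $\widehat u_{\mathcal A}$ and using Young's inequality yields (B.9).

Finally, we stratify the union bound by distance from the true support, as in Wainwright (2009). There are at most $p(2p)^w\le p^{3w}$ triples $(j,\mathcal S,\mathcal A)$ of weight $w$, and $\sum_{w\ge1}p^{3w}e^{-10w\omega}\le e^{-\omega}/6$. ∎

### B.10 Lemma 6 and its Proof

**Lemma 6** *If $c_1$ is small and the conclusions of Lemmas 3–5 hold, then $\widehat{\mathcal N}_j=\mathcal N_j$ for every $j$.*

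**Proof.** Fix $j$. Write $\mathcal N=\mathcal N_j$ and $\Theta_{\mathcal A}=(\Theta_{\cdot j})_{\mathcal A}$, and define
$$\mathcal D(\mathcal S)=\|\Theta_{\mathcal N\setminus\mathcal S}\|_F^2+\theta^2|\mathcal S\setminus\mathcal N|,\qquad f(\mathcal S)=\|\Sigma^{1/2}\{W(\mathcal S)-\Theta_{\cdot j}\}\|_F^2.$$
The column $W(\mathcal S)$ minimizes the latter quadratic form among columns supported on $\mathcal S$. Lemma 4 gives
$$\mathcal D(\mathcal S)\ge\theta^2|\mathcal S\triangle\mathcal N|/4,\qquad\|W-\Theta_{\cdot j}\|_F^2\le f/\gamma,\qquad\|\Gamma\|_F^2\le f/\gamma.\tag{B.11}$$

We show by induction that $\mathcal D(\mathcal S)\le k\theta^2$ whenever the loop condition is checked. At termination $k<1/4$, so (B.11) then forces $\mathcal S=\mathcal N$. The claim holds initially because $\|\Theta_{\cdot j}\|_F^2\le4M/\gamma^2$.

Suppose it holds at the start of a round, where $k\ge1/4$. Then $f\le(k\theta^2+C\eta^2)/\gamma$ at that point. Every working set used during the round satisfies
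$$|\mathcal S|\le(J+2)d,\qquad|\mathcal S\triangle\mathcal N|\le4(J+1)k,\qquad|\mathcal N\setminus\mathcal S|\le\min(d,4k).$$

*Forward steps.* Since $W$ and $\Gamma$ have disjoint supports,
$$f=-\langle\Theta_{V\setminus\mathcal S},\Gamma\rangle\le\sqrt{f/\gamma}\,\big(\|\Gamma_{\mathcal N\setminus\mathcal S}\|_F+C\eta\big),$$
by (B.11) and Lemma 4. Hence $\|\Gamma_{\mathcal N\setminus\mathcal S}\|_F^2\ge\gamma f/2-C\eta^2$.

The set $\mathcal N\setminus\mathcal S$ is a candidate in step 2(a). By (B.9), the chosen set $\mathcal A$ satisfies
$$\|\Gamma_{\mathcal A}\|_F^2\ge\tfrac13\|\Gamma_{\mathcal N\setminus\mathcal S}\|_F^2-C\eta^2k\ge\gamma f/6-C\eta^2k.$$
Using the trial column $W-\gamma\Gamma_{\mathcal A}$,
$$f(\mathcal S\cup\mathcal A)\le f(\mathcal S)-\gamma\|\Gamma_{\mathcal A}\|_F^2\le(1-\gamma^2/6)f(\mathcal S)+C\eta^2k.$$
After $J$ steps we therefore have
$$f\le\gamma k\theta^2/900+C\eta^2k.\tag{B.12}$$

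*Backward step.* Let $\mathcal S$ and $\mathcal S^+$ be the sets before and after step 2(b). Put $\mathcal A=(\mathcal N\cap\mathcal S)\setminus\mathcal S^+$ and $\mathcal B=\mathcal S^+\setminus\mathcal N$. The set $(\mathcal N\cap\mathcal S)\setminus\{j\}$ is a candidate, so
$$\widehat u_{\mathcal A}-\theta^2|\mathcal A|/64\le\widehat u_{\mathcal B}-\theta^2|\mathcal B|/64.$$
Since $|\mathcal B|\le Ck$, inequalities (B.9) and (B.11) and Lemma 4 give
$$\widehat u_{\mathcal B}\le\frac{3f}\gamma+C\eta^2k,\qquad\widehat u_{\mathcal A}\ge\tfrac14\|\Theta_{\mathcal A}\|_F^2-\frac f{2\gamma}-C\eta^2(|\mathcal A|+k).$$
For small $c_1$ the coefficient $C\eta^2$ of $|\mathcal A|$ is at most $\theta^2/64$. Also $\theta^2|\mathcal A|/32\le\|\Theta_{\mathcal A}\|_F^2/8$. Combining these facts,
$$\tfrac18\|\Theta_{\mathcal A}\|_F^2+\tfrac1{64}\theta^2|\mathcal B|\le\frac{7f}{2\gamma}+C\eta^2k.$$
The neighbours outside $\mathcal S$ contribute $\|\Theta_{\mathcal N\setminus\mathcal S}\|_F^2\le f/\gamma$. By (B.12),
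$$\mathcal D(\mathcal S^+)\le225f/\gamma+C\eta^2k\le k\theta^2/4+Cc_1^2k\theta^2\le k\theta^2/2$$
for small $c_1$. This completes the induction. ∎
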